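\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ms}{M^{\star}}
\newcommand{\Us}{U^{\star}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\Zc}{Z_{\mathsf{cvx}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\op}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\row}[1]{\|#1\|_{2,\infty}}
\newcommand{\rc}[1]{\|#1\|_{\mathsf{rc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noisy Matrix Completion: A Short Proof of the Statistical\\ Guarantees for Convex Relaxation via Continuation}
\author{Claude}
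\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation of a low-rank matrix from a random sample of noisy entries by nuclear norm penalized least squares. Chen, Chi, Fan, Ma and Yan proved Frobenius, spectral and entrywise error bounds for this estimator, which are near-optimal for bounded rank and condition number. Their proof approximates the estimator by a long run of gradient descent on a nonconvex problem.

We give a short proof of their theorem that involves only convex programs. We deform the population loss into the empirical loss, and show that the minimizer and its leave-one-out versions cannot leave a fixed set of low-rank matrices along the way. No algorithm is analyzed, and no factors are aligned or balanced. The argument also proves more: the minimizer is unique and has exactly the true rank, the condition number disappears from all hypotheses and bounds, and the required sample size drops by a further factor of $\log^2 n$.
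\end{abstract}

\tableofcontents

\section{Introduction}

How accurately can a low-rank matrix be recovered when most of its entries are missing and the others are noisy? The question arises in collaborative filtering, localization and factor analysis, and convex relaxation has been a standard answer since the work of Cand\`es and Recht \cite{CR09}. To fix notation, let $\Ms\in\R^{n\times n}$ have rank $r\ge1$, where $n\ge2$, and suppose that the data are
\[
M_{ij}=\Ms_{ij}+E_{ij},\qquad (i,j)\in\Omega,
\]
for an index set $\Omega$ and a noise matrix $E$.

\subsection{Convex relaxation: the existing proof}

The estimator of interest solves
\begin{equation}\label{eq:cvx}
\underset{Z\in\R^{n\times n}}{\text{minimize}}\qquad g(Z):=\frac12\sum_{(i,j)\in\Omega}(Z_{ij}-M_{ij})^2+\lambda\|Z\|_*,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. Chen, Chi, Fan, Ma and Yan \cite{CCFMY20} were the first to obtain error bounds for \eqref{eq:cvx} that have the right order at small noise levels and that control individual entries.

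Their proof has two parts. The first is an approximate duality argument: a suitable near-critical point $(X,Y)$ of a factored, nonconvex objective has $XY^\top$ close to every solution of \eqref{eq:cvx}. The second produces such a point by $n^{18}$ steps of gradient descent, accompanied by $2n$ leave-one-out runs. Seven inequalities are carried through these steps by induction. This requires control of the rotations that align the factors, of the imbalance between the factors, and of the nonconvex Hessian, partly through estimates from \cite{MWCC20,CLL19}.

\subsection{A shortcut: continuation from the population loss}

Let $p$ be the sampling rate. A solution of \eqref{eq:cvx} satisfies
\[
Z=\mathcal S_{\lambda/p}\big(\Ms+W(Z)\big),
\]
where $\mathcal S_{\lambda/p}$ soft-thresholds singular values at level $\lambda/p$, and $W(Z)$ collects the noise and the sampling error. This suggests a circular argument. If $Z$ has rank $r$ and all rows and columns of $Z-\Ms$ are short, then $\op{W(Z)}<\lambda/p$. In turn, $\op{W(Z)}<\lambda/p$ forces the rank to be at most $r$, and a leave-one-out comparison shows that the rows and columns of $Z-\Ms$ are short.

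One trip around this circle improves the constants, so continuity turns it into a proof. We start at the expected loss, whose minimizer is $\mathcal S_{\lambda/p}(\Ms)$, and move linearly to the observed loss. Since the bounds improve themselves, there is no first moment at which they fail.

\subsection{Models and main results}

\subsubsection{Models and assumptions}

The model is that of \cite{CCFMY20}. Write $\delta_{ij}$ for the indicator of $(i,j)\in\Omega$.

\begin{assumption}\label{as:model}
(a) The $\delta_{ij}$ are independent Bernoulli variables with mean $p$.
(b) The $E_{ij}$ are i.i.d., centered and independent of $\Omega$. Their sub-Gaussian norm is at most $\sigma>0$, that is, $\EE|E_{ij}|^k\le(\sigma\sqrt k)^k$ for all $k\ge1$.
\end{assumption}

We use $\op{A}$, $\fro{A}$, $\|A\|_\infty$ and $\row{A}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest Euclidean norm of a row. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$. Let $\Ms=\Us\Sigma^\star V^{\star\top}$ be a compact singular value decomposition (SVD), let $\smin$ be the $r$th singular value, and let $\kappa=\op{\Ms}/\smin$.

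\begin{definition}
Put $\nu:=\max\{\row{\Us},\row{\Vs}\}$. The matrix $\Ms$ is \emph{$\mu$-incoherent} if $\nu\le\sqrt{\mu r/n}$.
\end{definition}

One always has $\nu\ge\sqrt{r/n}$, so that $\mu\ge1$.

\subsubsection{Theoretical guarantees: the theorem of Chen et al.}

Our target is the main result of \cite{CCFMY20} in its general form, which is Theorem 2 of the arXiv version.

\begin{theorem}[Chen, Chi, Fan, Ma and Yan]\label{thm:old}
Let $\Ms$ be $\mu$-incoherent, let Assumption \ref{as:model} hold, and set $\lambda=C_\lambda\sigma\sqrt{np}$ with $C_\lambda$ a large enough constant. Suppose that
\[
np\ge C\kappa^4\mu^2r^2\log^3n\qquad\text{and}\qquad \sigma\sqrt{\frac np}\le\frac{c\,\smin}{\sqrt{\kappa^4\mu r\log n}},
\]
where the constant $C$ is large enough and the constant $c>0$ is small enough. Write $\varepsilon=(\sigma/\smin)\sqrt{n/p}$. The following hold with probability $1-O(n^{-3})$.
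\begin{enumerate}
\item Every minimizer $\Zc$ of \eqref{eq:cvx} satisfies
\begin{equation}\label{eq:old}
\begin{gathered}
\fro{\Zc-\Ms}\lesssim\kappa\varepsilon\fro{\Ms},\qquad \op{\Zc-\Ms}\lesssim\varepsilon\op{\Ms},\\
\|\Zc-\Ms\|_\infty\lesssim\varepsilon\sqrt{\kappa^3\mu r\log n}\,\|\Ms\|_\infty .
\end{gathered}
\end{equation}
\item Its best rank-$r$ approximation $Z_{\mathsf{cvx},r}$ also satisfies \eqref{eq:old}, and $\fro{Z_{\mathsf{cvx},r}-\Zc}\le n^{-3}\varepsilon\op{\Ms}$.
\end{enumerate}
\end{theorem}

\subsubsection{Theoretical guarantees: removing the condition number}

We deduce Theorem \ref{thm:old} from the following statement, which is what our argument gives directly.

\begin{theorem}\label{thm:new}
There are absolute constants $C,C_0,c_0>0$ with the following property. Let $\Ms$ be $\mu$-incoherent, let Assumption \ref{as:model} hold, and suppose that
\begin{equation}\label{eq:hyp}
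np\ge C\mu^2r^2\log n\qquad\text{and}\qquad C_0\,\sigma\sqrt{\frac np}\le\frac\lambda p\le\frac{c_0\,\smin}{\sqrt{\mu r\log n}} .
\end{equation}
Then, with probability $1-O(n^{-8})$, the program \eqref{eq:cvx} has a unique minimizer $\Zc$. It has rank exactly $r$, and
\begin{equation}\label{eq:new}
\op{\Zc-\Ms}\le\frac{2\lambda}p,\qquad \fro{\Zc-\Ms}\le\sqrt{8r}\,\frac\lambda p,\qquad \|\Zc-\Ms\|_\infty\lesssim\nu^2\sqrt{\log n}\,\frac\lambda p .
\end{equation}
\end{theorem}

This strengthens Theorem \ref{thm:old} in three ways.
\begin{itemize}
\item \emph{Conditioning.} The largest singular value of $\Ms$ plays no role.
\item \emph{Sample size.} For bounded $\mu$ and $r$, order $n\log n$ samples suffice. This many are needed even without noise \cite{CT10}.
\item \emph{Rank.} One has $Z_{\mathsf{cvx},r}=\Zc$, so the second part of Theorem \ref{thm:old} needs no separate proof.
\end{itemize}

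\section{Strategy and novelty}\label{sec:strategy}

This section proves both theorems. The proofs of Lemmas \ref{lem:threshold}--\ref{lem:loo} are in the appendices. Beyond basic linear algebra and convex analysis, they use only the general concentration inequalities stated in Appendix \ref{app:prelim}.

We first fix some notation. The entrywise product is written $\circ$, and
\[
\rc{A}:=\max\{\row{A},\row{A^\top}\}
\]
is the largest Euclidean norm of a row or column of $A$. Let $P=I-\Us U^{\star\top}$ and $Q=I-\Vs V^{\star\top}$, and let $T=\{\Us X^\top+YV^{\star\top}:X,Y\in\R^{n\times r}\}$ be the tangent space at $\Ms$. Set
\[
\tau:=\lambda/p,\qquad \rho:=\nu\tau\sqrt{\log n},\qquad K:=400 .
\]
The data enter through
\[
G_{ij}:=\frac{\delta_{ij}}p-1,\qquad N_{ij}:=\frac{\delta_{ij}E_{ij}}p,\qquad W(Z):=N-G\circ(Z-\Ms).
\]

All lemmas assume the hypotheses of Theorem \ref{thm:new}. With the absolute constant $C_1\ge1$ of Lemma \ref{lem:sampling} below, we take $C_0=4C_1$, $c_0=1/(100K)$ and $C=(20KC_1)^2$. Then $n\ge C\log n$, so in particular $\log n\ge1$. Since $1/n\le\nu^2\le\mu r/n$, the conditions \eqref{eq:hyp} give
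\begin{equation}\label{eq:small}
\tau\le\sqrt n\,\rho\le\frac{\smin}{100K}\qquad\text{and}\qquad \max\{\sigma,\,5K\nu\rho\}\le\frac{\tau}{4C_1}\sqrt{\frac pn}.
\end{equation}

\subsection{A family of convex programs}

Let $B^{(0)}$ be the $n\times n$ matrix of ones. For $1\le l\le n$, obtain $B^{(l)}$ from it by zeroing row $l$, and $B^{(n+l)}$ by zeroing column $l$. A \emph{mask} is a matrix $B=tB^{(l)}$ with $0\le t\le1$ and $0\le l\le 2n$. Every mask satisfies $\op{B\circ A}\le\op{A}$ for all $A$. Define
\[
\|D\|_B^2:=\sum_{i,j}(1+B_{ij}G_{ij})D_{ij}^2,\qquad
g_B(Z):=\tfrac12\|Z-\Ms\|_B^2-\ip{B\circ N}{Z-\Ms}+\tau\|Z\|_* .
\]
For $B=B^{(0)}$ the function $g_B$ equals $g/p$ up to an additive constant. For $B=0$ it is the population objective $\frac12\fro{Z-\Ms}^2+\tau\|Z\|_*$.

The \emph{weights} $1+B_{ij}G_{ij}$ are at least $1-t$. Hence $\|\cdot\|_B$ is a seminorm, and $g_B$ is convex, strongly so if $t<1$. We may therefore define
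\[
Z_t^{(l)}:=\arg\min_Z\ g_{tB^{(l)}}(Z),\qquad 0\le t<1,\quad 0\le l\le 2n .
\]
For $l\ge1$, this matrix does not depend on the data in the zeroed row or column.

A matrix $Z$ minimizes $g_B$ exactly when
\begin{equation}\label{eq:kkt}
\Ms+B\circ W(Z)-Z\in\tau\,\partial\|Z\|_* .
\end{equation}
We draw two consequences. For the first, let $Z$ minimize $g_B$, let $Z'$ minimize $g_{B'}$, and put $D=Z-Z'$ and $R=(B-B')\circ W(Z')$. The two subgradients in \eqref{eq:kkt} differ by $R-D-B\circ G\circ D$. Monotonicity of the subdifferential thus yields
\begin{equation}\label{eq:mono}
\|D\|_B^2\le\ip RD .
\end{equation}
In particular $(1-t)\fro{Z_t^{(l)}-Z_s^{(l)}}\le|t-s|\,\fro{W(Z_s^{(l)})}$, so each path $t\mapsto Z_t^{(l)}$ is continuous on $[0,1)$.

The second consequence comes from reading \eqref{eq:kkt} as a soft-thresholding identity; see Appendix \ref{app:threshold}.

\begin{lemma}[\textbf{Thresholding}]\label{lem:threshold}
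Suppose that $Z$ minimizes $g_B$ and $\op{B\circ W(Z)}\le\tau$. Then $\operatorname{rank}Z\le r$ and $\op{Z-\Ms}\le2\tau$. If a row or column of $B$ vanishes, then the same row or column of $Z-\Ms$ has Euclidean norm at most $3\nu\tau$.
\end{lemma}

\subsection{Regular matrices}

We shall confine all the paths to one compact, nonrandom set.

\begin{definition}
A matrix $Z$ is \emph{regular} if
\[
\operatorname{rank}Z\le r,\qquad \op{Z-\Ms}\le2\tau,\qquad \rc{Z-\Ms}\le K\rho .
\]
\end{definition}

Neither incoherence nor the entrywise error has to be tracked, because both follow from regularity. The next lemma is deterministic and is proved in Appendix \ref{app:regular}.

\begin{lemma}[\textbf{Structure of regular matrices}]\label{lem:regular}
A regular matrix $Z$ has rank exactly $r$. If $Z=U\Sigma V^\top$ is a compact SVD, then
\begin{equation}\label{eq:incoh}
\max\{\row{PU},\row{QV}\}\le\frac1{25\sqrt n},\qquad \max\{\row U,\row V\}\le2\nu .
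\end{equation}
Moreover, $\op{A\circ(Z-\Ms)}\le5K\nu\rho\op A$ for every $A$. In particular $\|Z-\Ms\|_\infty\le5K\nu\rho$.
\end{lemma}

We combine this with three familiar properties of random sampling, verified in Appendix \ref{app:sampling}.

\begin{lemma}[\textbf{Sampling}]\label{lem:sampling}
For an absolute constant $C_1\ge1$, the following hold with probability $1-O(n^{-10})$:
\begin{enumerate}
\item[(a)] $\op G\le C_1\sqrt{n/p}$ and $\op N\le C_1\sigma\sqrt{n/p}$;
\item[(b)] for every mask, the weights in each row and each column sum to at most $3n$;
\item[(c)] $\|H\|_B^2\ge\frac12\fro H^2$ for every mask $B$ and every $H\in T$.
\end{enumerate}
\end{lemma}

On this event, Lemma \ref{lem:regular} and \eqref{eq:small} show that
\begin{equation}\label{eq:W}
\op{W(Z)}\le\op N+5K\nu\rho\op G\le\tau/2\qquad\text{for every regular }Z .
\end{equation}

\subsection{Stability of regular minimizers}

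The strong convexity of $g_{tB^{(l)}}$ degenerates as $t\to1$. On differences of regular matrices, however, $\|\cdot\|_B$ is at least half the Frobenius norm. Appendix \ref{app:stable} proves this and combines it with \eqref{eq:mono} to obtain the following bound.

\begin{lemma}[\textbf{Stability}]\label{lem:stable}
Assume the event of Lemma \ref{lem:sampling}. Let $Z=U\Sigma V^\top$ and $Z'=U'\Sigma'V'^\top$ be regular minimizers of $g_B$ and $g_{B'}$, and let $R=(B-B')\circ W(Z')$. Then
\[
\fro{Z-Z'}\le4\big(\fro{U^\top R}+\fro{RV'}\big).
\]
The same holds with $(U',V)$ in place of $(U,V')$.
\end{lemma}

\subsection{Properties of the solution paths}

When $B'$ is $B$ with one row zeroed, $RV'$ is a sum of conditionally independent terms. We need to bound it only at finitely many times, which Appendix \ref{app:loo} does with Bernstein's inequality.

\begin{lemma}[\textbf{The omitted row or column}]\label{lem:loo}
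With probability $1-O(n^{-8})$, the following holds for all $s\in\{0,\frac1n,\dots,\frac{n-1}n\}$ and $1\le l\le2n$. If $Z'=Z_s^{(l)}$ is regular, with compact SVD $U'\Sigma'V'^\top$, then
\[
\|e_l^\top W(Z')V'\|_2\le36\rho\quad(l\le n),\qquad \|U'^\top W(Z')e_{l-n}\|_2\le36\rho\quad(l>n).
\]
\end{lemma}

We can now show that regularity improves itself: the constant $K=400$ comes back as $303$.

\begin{lemma}[\textbf{Self-improvement}]\label{lem:improve}
Assume the events of Lemmas \ref{lem:sampling} and \ref{lem:loo}, and let $0\le t<1$. If $Z_u^{(l)}$ is regular for all $u\le t$ and all $l$, then $\rc{Z_t^{(l)}-\Ms}\le303\rho$ for all $l$.
\end{lemma}

\begin{proof}
Let $s=\lfloor nt\rfloor/n$. Apply Lemma \ref{lem:stable} to $Z=Z_t^{(l)}$ and $Z'=Z_s^{(l)}$. Here $\op R\le\tau/(2n)$ by \eqref{eq:W}, so
\begin{equation}\label{eq:time}
\fro{Z_t^{(l)}-Z_s^{(l)}}\le4\sqrt r\,\tau/n\le4\rho .
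\end{equation}
Next apply it to $Z=Z_s^{(0)}$ and $Z'=Z_s^{(l)}$ with $1\le l\le n$. Now $R=s\,e_le_l^\top W(Z')$. By \eqref{eq:incoh} and \eqref{eq:W}, we have $\fro{U^\top R}\le2\nu\cdot\tau/2\le\rho$. By Lemma \ref{lem:loo}, we have $\fro{RV'}\le36\rho$. Therefore
\begin{equation}\label{eq:loo}
\fro{Z_s^{(0)}-Z_s^{(l)}}\le148\rho .
\end{equation}
The $(U',V)$ form of Lemma \ref{lem:stable} gives the same bound for $l>n$.

By \eqref{eq:W} and Lemma \ref{lem:threshold}, the omitted row or column of $Z_s^{(l)}-\Ms$ has norm at most $3\nu\tau\le3\rho$. Every row and column is omitted for some $l$, so \eqref{eq:loo} gives $\rc{Z_s^{(0)}-\Ms}\le151\rho$. Using \eqref{eq:time} and \eqref{eq:loo} once more,
\[
\rc{Z_t^{(l)}-\Ms}\le(4+148+151)\rho=303\rho .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:new}}

Assume the events of Lemmas \ref{lem:sampling} and \ref{lem:loo}, and consider the open set
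\[
\mathcal O:=\{Z:\ \op{W(Z)}<\tau,\ \ \rc{Z-\Ms}<K\rho\}.
\]
By Lemma \ref{lem:threshold}, a point of $\mathcal O$ that minimizes some $g_B$ is regular.

\emph{Continuation.} At $t=0$ the mask vanishes, so Lemma \ref{lem:threshold} shows that every $Z_0^{(l)}$ is regular. Suppose that some $Z_t^{(l)}$ is not regular, and let $t_*<1$ be the infimum of the times at which this happens. The paths are continuous and the regular set is closed, so all paths are regular on $[0,t_*]$. By Lemma \ref{lem:improve} and \eqref{eq:W}, they all lie in $\mathcal O$ at time $t_*$. There are finitely many paths, so they stay in $\mathcal O$, and hence stay regular, on some interval beyond $t_*$. This contradicts the choice of $t_*$. Thus all paths are regular on $[0,1)$, and Lemma \ref{lem:improve} applies at every $t<1$.

\emph{The endpoint.} By compactness, $Z_t^{(0)}$ has a limit point $\widehat Z$ as $t\uparrow1$. It is regular and satisfies $\rc{\widehat Z-\Ms}\le303\rho$, so $\widehat Z\in\mathcal O$. Since $g_{tB^{(0)}}(Z)$ is jointly continuous in $(t,Z)$, the matrix $\widehat Z$ minimizes $g_{B^{(0)}}$, and hence $g$.

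\emph{Uniqueness.} Let $\Zc$ be any minimizer of $g$. For small $\theta>0$, the minimizer $\widehat Z+\theta(\Zc-\widehat Z)$ lies in $\mathcal O$ and is therefore regular. Lemma \ref{lem:stable} with $B=B'=B^{(0)}$, so that $R=0$, shows that it equals $\widehat Z$. Hence $\Zc=\widehat Z$.

\emph{Error bounds.} The spectral bound in \eqref{eq:new} is part of regularity. The Frobenius bound follows because $\Zc-\Ms$ has rank at most $2r$. Lemma \ref{lem:regular} gives the exact rank and the entrywise bound. \qed

\subsection{Proof of Theorem \ref{thm:old}}

Take $C_\lambda\ge C_0$ and $c\le c_0/C_\lambda$. As $\kappa\ge1$, the hypotheses of Theorem \ref{thm:old} imply \eqref{eq:hyp}, with $\lambda/p=C_\lambda\varepsilon\smin$. The first two bounds in \eqref{eq:old} follow from \eqref{eq:new}, since $\sqrt r\,\smin\le\fro{\Ms}$ and $\smin\le\op{\Ms}$.

For the third, the identity $\Us=\Ms\Vs(\Sigma^\star)^{-1}$ and its analogue for $\Vs$ give $\nu\le\sqrt n\,\|\Ms\|_\infty/\smin$. Multiplying by $\nu\le\sqrt{\mu r/n}$ yields $\nu^2\smin\le\sqrt{\mu r}\,\|\Ms\|_\infty$. Hence
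\[
\|\Zc-\Ms\|_\infty\lesssim\varepsilon\sqrt{\mu r\log n}\,\|\Ms\|_\infty .
\]
The second part of the theorem holds because $Z_{\mathsf{cvx},r}=\Zc$. \qed

\section{Prior art}

Exact completion by nuclear norm minimization goes back to \cite{CR09,CT10}. The sample size was refined in \cite{Che15,DC20}, among other works, and the recent preprints \cite{Har26,YCT26} report the optimal order $\mu rn\log n$. For noisy data, Cand\`es and Plan \cite{CP10} gave the first stability bound. The papers \cite{NW12,KLT11} treat modified estimators, with rates that do not vanish with the noise.

The closest work is \cite{CCFMY20}. Its passage through nonconvex optimization has been carried over to robust PCA \cite{CFMY21}, heavy-tailed noise \cite{WF22} and the square-root estimator \cite{YM22}. We know of no earlier proof of Theorem \ref{thm:old} that avoids this passage. We invoke no lemma of \cite{CCFMY20}, but three of its ideas survive here. They are the use of Weyl's inequality on $\Ms+W(Z)$, the uniform bound \eqref{eq:W}, and the transfer of injectivity from $T$ to subspaces that are close to it row by row.

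Leave-one-out analysis was applied to convex M-estimators in \cite{EBBLY13}. The versions that replace one row or column of a random matrix by its expectation come from \cite{AFWZ20,MWCC20,DC20}. In particular, Ding and Chen \cite{DC20} view each noiseless iterate of singular value projection as a spectral truncation of a perturbed $\Ms$, much as we view the minimizer in Lemma \ref{lem:threshold}. The soft-thresholding fixed point equation underlies the algorithm of \cite{MHT10}. The norm $\rc{\cdot}$ was used for matrix completion in \cite{Che15}. Cai, Lu and You \cite{CLY26} also track spectral, row and column errors of the matrix itself, in an analysis of noiseless Riemannian methods.

The remaining tools are also known. Inequality \eqref{eq:schur} below is the classical bound on Schur multipliers; see \cite{BJ14,CL19} for its use in matrix completion. Inequality \eqref{eq:degree} is a weighted form of a bound in \cite{ZL16}, and Lemma \ref{lem:sampling}(c) is a weighted form of the tangent space estimate of \cite{CR09}. Finally, combining a self-improving estimate on a grid with continuity is a standard device in proofs of local laws for random matrices \cite{BK16}. Our contribution is to run such an argument between the population and empirical programs, where the self-improvement reduces to Lemmas \ref{lem:threshold} and \ref{lem:stable}.

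\section{Discussion}

The guarantees for \eqref{eq:cvx} follow from its own optimality condition once the program is connected to its population version. We end with three comments on the scope of the argument.
\begin{itemize}
\item \emph{The nonconvex formulation.} Consider the objective
\[
\tfrac12\sum_{(i,j)\in\Omega}\big((XY^\top)_{ij}-M_{ij}\big)^2+\tfrac\lambda2\big(\fro X^2+\fro Y^2\big),\qquad X,Y\in\R^{n\times r}.
\]
It is at least $g(XY^\top)$, with equality when $X^\top X=Y^\top Y$. On the event of Theorem \ref{thm:new}, each of its global minimizers therefore satisfies $XY^\top=\Zc$ exactly. Unlike \cite{CCFMY20}, we obtain no information about gradient descent iterates.
\item \emph{Dependence on the rank.} The sample size is still quadratic in $\mu r$. The loss comes from the second inequality in \eqref{eq:small}, which lets us bound $G\circ(Z-\Ms)$ for all regular $Z$ at once. We do not know how to reach linear dependence by an equally short argument.
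\item \emph{Other losses.} The interpolation makes sense for any convex loss that is a sum over entries. It may shorten the analyses in \cite{CFMY21,WF22}, though we have not checked this.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

We often use the inequality $\row{AX}\le\row A\op X$. Besides the scalar Chernoff bound, we quote three probabilistic results.

\begin{fact}[{Seginer \cite[Theorem 1.1]{Seg00}}]\label{f:seginer}
If $A\in\R^{n\times n}$ has i.i.d.\ centered entries and $1\le h\le2\log n$, then $(\EE\op A^h)^{1/h}\le C'(\EE\rc A^h)^{1/h}$ for an absolute constant $C'$.
\end{fact}

\begin{fact}[{Matrix Chernoff \cite[Theorem 1.1]{Tro12}}]\label{f:chernoff}
Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\op{X_j}\le L$ and $\sum_j\EE X_j=I$. Then $\PP\{\lambda_{\min}(\sum_jX_j)\le1/2\}\le d\,e^{-1/(8L)}$.
\end{fact}

\begin{fact}[Bernstein]\label{f:bernstein}
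Let $x_1,\dots,x_n\in\R^r$ be independent and centered, with $\EE\|x_j\|_2^k\le\frac{k!}2vL^{k-2}$ for all integers $k\ge2$. Then, for $u>0$,
\[
\PP\Big\{\Big\|\sum_jx_j\Big\|_2\ge u\Big\}\le(r+1)\exp\Big(-\frac{u^2}{2nv+2Lu}\Big).
\]
\end{fact}

Fact \ref{f:bernstein} is \cite[Theorem 6.2]{Tro12} applied to the symmetric matrices $\left(\begin{smallmatrix}0&x_j^\top\\ x_j&0\end{smallmatrix}\right)$.

\section{Deterministic analysis}

\subsection{Proof of Lemma \ref{lem:threshold}}\label{app:threshold}

Put $F=B\circ W(Z)$, and let $\Ms+F=\sum_is_iu_iv_i^\top$ be an SVD with $s_1\ge s_2\ge\cdots$. Condition \eqref{eq:kkt} says that $Z$ is the image of $\Ms+F$ under the proximal map of $\tau\|\cdot\|_*$. This map is soft thresholding \cite[Theorem 2.1]{CCS10}, so
\[
Z=\sum_{s_i>\tau}(s_i-\tau)u_iv_i^\top=(\Ms+F)J,\qquad J:=\sum_{s_i>\tau}(1-\tau/s_i)v_iv_i^\top .
\]
By Weyl's inequality $s_i\le\op F\le\tau$ for $i>r$, whence $\operatorname{rank}Z\le r$. Also
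\[
\op{Z-\Ms}\le\op{Z-(\Ms+F)}+\op F\le2\tau .
\]

Since $\op J\le1$, the matrix $A:=Z-\Ms-FJ$ has $\op A\le3\tau$. It equals $\Ms(J-I)$, so $A=\Us U^{\star\top}A$ and $\row A\le3\nu\tau$. If a row of $B$ vanishes, so does that row of $FJ$, and there $Z-\Ms$ agrees with $A$. Transposing gives the claim for columns. \qed

\subsection{Proof of Lemma \ref{lem:regular}}\label{app:regular}

Let $\Delta=Z-\Ms$. By Weyl's inequality and \eqref{eq:small}, the $r$th singular value of $Z$ is at least $\smin-2\tau\ge\smin/2$. Thus $Z$ has rank $r$. From $PZ=\Delta-\Us U^{\star\top}\Delta$ we get
\[
\row{PZ}\le K\rho+2\nu\tau\le2K\rho .
\]
As $PU=PZV\Sigma^{-1}$, it follows from \eqref{eq:small} that $\row{PU}\le4K\rho/\smin\le1/(25\sqrt n)$. Consequently $\row U\le\nu+1/(25\sqrt n)\le2\nu$. The same argument applies to $V$, which proves \eqref{eq:incoh}.

Next let $X,Y\in\R^{n\times r}$ have columns $X_k,Y_k$. For unit vectors $x$ and $y$, the Cauchy--Schwarz inequality gives
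\begin{equation}\label{eq:schur}
x^\top\big(A\circ(XY^\top)\big)y=\sum_k(x\circ X_k)^\top A\,(y\circ Y_k)\le\op A\,\row X\row Y ,
\end{equation}
because $\sum_k\|x\circ X_k\|_2^2\le\row X^2$, and likewise for $Y$. Apply this to both terms of
\[
\Delta=\Us(\Delta^\top\Us)^\top+(PZV)V^\top .
\]
The result is $\op{A\circ\Delta}\le(\nu\cdot K\rho+2K\rho\cdot2\nu)\op A=5K\nu\rho\op A$. The choice $A=e_ie_j^\top$ gives the entrywise bound. \qed

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

The matrix $D=Z-Z'$ satisfies $(I-UU^\top)D(I-V'V'^\top)=0$. With $X=D^\top U$ and $Y=(I-UU^\top)DV'$, we therefore have
\[
D=UX^\top+YV'^\top,\qquad \fro X^2+\fro Y^2=\fro D^2 .
\]
Put $D_1=(PU)X^\top+Y(QV')^\top$, so that $D-D_1\in T$.

For any $A\in\R^{n\times r}$, Lemma \ref{lem:sampling}(b) gives
\begin{equation}\label{eq:degree}
\|AX^\top\|_B^2\le\row A^2\sum_j\|e_j^\top X\|_2^2\sum_i(1+B_{ij}G_{ij})\le3n\row A^2\fro X^2 ,
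\end{equation}
and similarly $\|YA^\top\|_B^2\le3n\row A^2\fro Y^2$. Together with \eqref{eq:incoh}, these show that
\[
\|D_1\|_B\le\tfrac{\sqrt3}{25}\big(\fro X+\fro Y\big)\le\tfrac1{10}\fro D .
\]
The same bound for the zero mask reads $\fro{D_1}\le\frac1{10}\fro D$. Now Lemma \ref{lem:sampling}(c) yields
\[
\|D\|_B\ge\tfrac1{\sqrt2}\fro{D-D_1}-\|D_1\|_B\ge\Big(\tfrac{9}{10\sqrt2}-\tfrac1{10}\Big)\fro D\ge\tfrac12\fro D .
\]
Inserting this in \eqref{eq:mono}, we obtain
\[
\tfrac14\fro D^2\le\ip RD=\ip{R^\top U}X+\ip{RV'}Y\le\big(\fro{U^\top R}+\fro{RV'}\big)\fro D ,
\]
as claimed. Since also $(I-U'U'^\top)D(I-VV^\top)=0$, the same proof works for $(U',V)$. \qed

\section{Probabilistic analysis}

\subsection{Proof of Lemma \ref{lem:sampling}}\label{app:sampling}

(a) Let $A$ be either $pG$ or $pN/\sigma$. Its entries are i.i.d.\ and centered, with $\EE A_{ij}^{2k}\le p(2k)^k\le p(2e)^kk!$ for $k\ge1$. Summing the exponential series gives $\EE\exp(A_{ij}^2/(4e))\le1+p$. By independence within each of the $2n$ rows and columns,
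\[
\EE\exp\big(\rc A^2/(4e)\big)\le2n\,e^{np}.
\]
So $\rc A^2/(4e)$ exceeds $np+\log(2n)+u$ with probability at most $e^{-u}$. Take $h=2\lfloor\log n\rfloor$, which lies in $[\log n,2\log n]$. Integrating the tail gives $(\EE\rc A^h)^{1/h}\lesssim\sqrt{np+\log n}\lesssim\sqrt{np}$. By Markov's inequality and Fact \ref{f:seginer},
\[
\op A\le e^{10}(\EE\op A^h)^{1/h}\le C_1\sqrt{np}
\]
with probability at least $1-e^{-10h}\ge1-n^{-10}$. Only $np\ge\log n\ge1$ was used, so $C_1$ does not depend on the other constants.

(b) By the Chernoff bound, every row and column contains at most $2np$ points of $\Omega$, except with probability $2ne^{-np/3}=O(n^{-10})$. Each weight is at most $1+\delta_{ij}/p$, and the claim follows.

(c) First let $B=B^{(l)}$. Let $a_{ij}$ be the orthogonal projection of $e_ie_j^\top$ onto $T$, so that
\[
\fro{a_{ij}}^2\le\|e_i^\top\Us\|_2^2+\|e_j^\top\Vs\|_2^2\le2\nu^2 .
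\]
On $T$, the quadratic form $\|\cdot\|_B^2$ is represented by $\sum_{i,j}(1+B_{ij}G_{ij})\,a_{ij}\otimes a_{ij}$. The weights are independent, have mean one and lie in $[0,1/p]$. Thus Fact \ref{f:chernoff} applies with $L=2\nu^2/p$. The claim holds for all $B^{(l)}$ except with probability $(2n+1)n^2e^{-np/(16\mu r)}=O(n^{-10})$. It extends to all masks because $\|H\|_{tB}^2=(1-t)\fro H^2+t\|H\|_B^2$. \qed

\subsection{Proof of Lemma \ref{lem:loo}}\label{app:loo}

Fix $s$ and $l\le n$; columns are treated by transposition. Condition on the data outside row $l$. This fixes $Z'=Z_s^{(l)}$ and determines whether it is regular. Suppose that it is, and let $v_j^\top$ be row $j$ of $V'$. Then
\[
p\,e_l^\top W(Z')V'=\sum_j\xi_jv_j^\top,\qquad \xi_j:=\delta_{lj}E_{lj}-(\delta_{lj}-p)(Z'-\Ms)_{lj},
\]
and the $\xi_j$ are conditionally independent and centered.

Put $b=\tau\sqrt{p/n}$. By Lemma \ref{lem:regular} and \eqref{eq:small}, both $\sigma$ and $\|Z'-\Ms\|_\infty$ are at most $b$, and $\|v_j\|_2\le2\nu$. For $k\ge2$ we have $k^{k/2}\le k!$ and $\EE|\delta_{lj}-p|^k\le p$. Hence
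\[
\EE|\xi_j|^k\le2^{k-1}\big(p\,k!\,b^k+p\,b^k\big)\le p\,k!\,(2b)^k .
\]
So Fact \ref{f:bernstein} applies to $x_j=\xi_jv_j$ with $L=4\nu b$ and $v=2pL^2$. Choose
\[
u=9L\sqrt{np\log n}=36\,p\rho .
\]
Since $np\ge36\log n$, we have $2nv+2Lu\le7npL^2$. The failure probability is therefore at most $(r+1)n^{-81/7}\le2n^{-10}$. A union bound over the $2n^2$ pairs $(s,l)$ finishes the proof. \qed

\end{document}
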